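# TECHNICAL NOTE

Claude

*Autonomous unpublished manuscript*

# A Short Proof of Wolkowicz's Theorem on Directions of Constancy

**Abstract.** We give a short, self-contained proof of the correctness and the step bound of Wolkowicz's algorithm for the directions of constancy of a faithfully convex function $f:R^n\to R$. The same proof covers nondifferentiable faithfully convex functions, with subgradients in place of gradients.

**Key Words.** Directions of constancy, faithful convexity, gradient inequality, subgradient.

## 1. Introduction

Let $f:R^n\to R$ be convex. A vector $d$ is a *direction of constancy* of $f$ at $x$ if $t\mapsto f(x+td)$ is constant on some interval $[0,\bar\alpha)$ with $\bar\alpha>0$. These vectors form a cone $D_f(x)$. Following Rockafellar (Ref. 1), we call $f$ *faithfully convex* if, whenever it is affine on a nondegenerate segment, it is affine on the line through that segment. For such $f$, all the cones $D_f(x)$ equal a single subspace $D_f$, which enters the optimality conditions of convex programming (e.g., Ref. 2).

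For differentiable, faithfully convex $f$ and any $n\times p$ matrix $A_0$, Wolkowicz (Ref. 3, Theorem 2.1) showed that the intersection of $D_f$ with the range of $A_0$ can be computed in at most $p-s+1$ steps, where $s$ is the dimension of that intersection. His proof introduces a new faithfully convex function and its cone at every step. It proves two identities between these cones by double inclusion, chains them into a third, and treats two ways of stopping separately. It takes as known that each cone is a fixed subspace orthogonal to the gradients, and it leaves the step count implicit. It is the only earlier proof of the theorem that we have seen.

The proof below uses no composite functions, no identities between cones, and no division into cases. One short lemma about $f$ itself shows that the algorithm never discards a direction of constancy and that, when it stops, nothing else is left. The same lemma proves the background facts about $D_f$, and it does not require differentiability.

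The algorithm and its two underlying ideas, cutting by gradients and deducing constancy from their vanishing, are Wolkowicz's. That a line of constancy is orthogonal to all subgradients belongs to the classical theory of constancy spaces (see Ref. 4 for that theory); the argument used for it here also appears in Azagra (Ref. 5, Lemma 8(4)). Our contribution is to arrange these ideas as one equivalence from which the whole theorem follows directly.

## 2. Algorithm

Throughout, $f:R^n\to R$ is faithfully convex, and $\mathcal R$ and $\mathcal N$ denote range and null space. We write the gradient $\nabla f(y)$ as a row vector and use only the inequality

$$f(z)\ge f(y)+\nabla f(y)(z-y)\qquad\text{for all } y,z\in R^n. \tag{1}$$

At a point $y$ where $f$ is not differentiable, $\nabla f(y)$ stands for an arbitrary fixed subgradient, that is, a row vector satisfying (1). A finite convex function on $R^n$ has a subgradient at every point (Ref. 4, Theorem 23.4).

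**Lemma 2.1.** For faithfully convex $f$ and any $x,d\in R^n$, the following are equivalent:

(a) $d\in D_f(x)$;

(b) $\nabla f(y)d=0$ for all $y\in R^n$;

(c) $\nabla f(x)d=\nabla f(x+d)d=0$.

**Proof.** Put $\varphi(t)=f(x+td)$. If (a) holds, then $\varphi$ is constant on an interval, and hence on $R$ by faithful convexity. So (1), with $z=x+td$, gives

$$f(x)\ge f(y)+\nabla f(y)(x-y)+t\,\nabla f(y)d\qquad\text{for all } t\in R.$$

The coefficient of $t$ must vanish, which is (b). Clearly (b) implies (c). If (c) holds, then (1) at $y=x$ and at $y=x+d$ shows that both $0$ and $1$ minimize $\varphi$. Being convex, $\varphi$ is then constant on $[0,1]$, which gives (a). $\square$

Condition (b) is linear in $d$ and does not involve $x$. Hence $D_f(x)$ is a subspace $D_f$ independent of $x$.

We now state the algorithm of Ref. 3, for a given $n\times p$ matrix $A_0$ with $p\ge1$. A matrix with no columns has range $\{0\}$.

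**Algorithm**

*Initialization.* Let $P_0=A_0$, and begin with Step 1.

*Step $i$, $1\le i\le p$.* Search the origin and the $p-i+1$ columns of $P_{i-1}$ for a point $y$ with

$$c=\nabla f(y)P_{i-1}\ne0.$$

If there is none, stop and return $P=P_{i-1}$. Otherwise, choose a matrix $A_i$ whose $p-i$ columns form a basis of $\mathcal N(c)$, and let $P_i=P_{i-1}A_i$. Go to Step $i+1$ if $i<p$; if $i=p$, stop and return $P=P_p$, which has no columns.

Any basis of $\mathcal N(c)$ will do. The one in Ref. 3 consists of the unit vectors $e_j$ for $j<m$ and the vectors $(c_j/c_m)e_m-e_j$ for $j>m$, where $c_m$ is the first nonzero entry of $c$. These $p-i$ vectors are annihilated by $c$, and they are independent because deleting their $m$th coordinates leaves distinct unit vectors up to sign.

**Theorem 2.1.** Let $f:R^n\to R$ be faithfully convex, let $A_0$ be any $n\times p$ matrix, and put

$$S=D_f\cap\mathcal R(A_0),\qquad s=\dim S.$$

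Then the algorithm stops within $p-s+1$ steps, and the returned matrix satisfies $\mathcal R(P)=S$.

**Proof.** Each update gives

$$\mathcal R(P_i)=\{P_{i-1}u:\ \nabla f(y)P_{i-1}u=0\}=\mathcal R(P_{i-1})\cap\mathcal N(\nabla f(y)). \tag{2}$$

By Lemma 2.1(b), this removes no vector of $D_f$. Therefore

$$S\subset\mathcal R(P)\subset\mathcal R(A_0).$$

By the stopping rule, every column $d$ of $P$ satisfies $\nabla f(0)d=\nabla f(d)d=0$. By Lemma 2.1(c) with $x=0$, every column thus lies in the subspace $D_f$. Hence $\mathcal R(P)=S$.

Finally, if the last step is Step $i$, then $S$ lies in the span of the $p-i+1$ columns of $P_{i-1}$. So $s\le p-i+1$, that is, $i\le p-s+1$. $\square$

**Remark 2.1.** The proof also gives the exact number of steps. Since $c\neq0$, each update (2) lowers the dimension by exactly one. There are therefore $r-s$ updates, where $r=\operatorname{rank}A_0$. One further step follows unless $r-s=p$, so the algorithm takes exactly $\min\{r-s+1,\ p\}$ steps, whatever choices are made.

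We close with a nondifferentiable function for which the bound of Theorem 2.1 is attained.

**Example 2.1.** On $R^3$, let

$$f(x)=h(x_1+x_2)+x_3,\qquad h(u)=|u|+u^2.$$

Since $h$ is strictly convex, $f$ is affine on a segment exactly when $x_1+x_2$ is constant there. Thus $f$ is faithfully convex. Take $A_0=I$ and, with $\operatorname{sgn}0=0$, the subgradients

$$\nabla f(x)=(q,q,1),\qquad q=\operatorname{sgn}(x_1+x_2)+2(x_1+x_2).$$

*Step 1.* The point $y=0$ gives $c=(0,0,1)$, so $P_1$ has columns $e_1,e_2$.

*Step 2.* The point $y=e_1$ gives $c=(3,3)$, so $P_2$ has the single column $d=(1,-1,0)^T$.

*Step 3.* Here $\nabla f(0)=\nabla f(d)=(0,0,1)$, which annihilates $d$, and the algorithm stops.

Hence $D_f$ is the line spanned by $d$, and the number of steps is $3=p-s+1$.

## References

1. ROCKAFELLAR, R. T., *Some Convex Programs Whose Duals Are Linearly Constrained*, Nonlinear Programming, Edited by J. B. Rosen, O. L. Mangasarian, and K. Ritter, Academic Press, New York, New York, pp. 293–322, 1970.
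2. BEN-ISRAEL, A., and BEN-TAL, A., *On a Characterization of Optimality in Convex Programming*, Mathematical Programming, Vol. 11, pp. 81–88, 1976.
3. WOLKOWICZ, H., *Calculating the Cone of Directions of Constancy*, Journal of Optimization Theory and Applications, Vol. 25, No. 3, 1978.
4. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
5. AZAGRA, D., *On the Global Shape of Continuous Convex Functions on Banach Spaces*, arXiv:1910.12520, 2019.
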